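\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp Gau\ss\ Inequalities for Asymmetric Intervals and General Moments of Symmetric Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability that a symmetric unimodal random variable $X$ with mode at $0$ falls outside an asymmetric interval around $0$ has been studied by Semenikhin (2019) for a given second moment and by Klaassen (2023) for a given first absolute moment.
We determine its maximum for a given value of $Eg(|X|)$, where $g$ is any continuous, strictly increasing, unbounded function with $g(0)=0$, and we construct extremal distributions.
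For every such $g$ the bound is composed of at most five expressions, and these are elementary for absolute moments of every order $r>0$.
The case $r=1$ corrects the main theorem of Klaassen's preprint.
Symmetry may be relaxed to a bound on the imbalance between the two sides of the mode.
Sharp bounds are also obtained for the probability that a centrally or spherically symmetric $\alpha$-unimodal random vector falls outside an open set that is star-shaped about its mode, given a moment of its norm.
\end{abstract}

\section{Introduction}\label{introduction}

In his treatise of 1823 on the combination of observations, Gau\ss\ \cite{Gaus} showed how the shape of an error distribution limits its tails.
In present-day terms, a unimodal random variable $X$ with mode at $0$ satisfies
\begin{equation}\label{Gauss}
P(|X|\geq v)\leq \frac49\,\frac{E(X^2)}{v^2},\quad v>0 .
\end{equation}
Two features of this inequality invite generalization, namely the moment and the interval.

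The version of (\ref{Gauss}) with an absolute moment of another order is classical; see Narumi \cite{Naru} and the monograph \cite{Dhar}.
Sellke and Sellke \cite{Sell} found the best constant when $E(X^2)$ is replaced by $Eg(|X|)$ with $g$ nondecreasing.
These results concern the symmetric interval $(-v,v)$.

For an interval $(-u,v)$ with $0<u\leq v$ and a symmetric unimodal distribution, the sharp bound in terms of the second moment is due to Semenikhin \cite{Seme}; part of it is also derived by Ion, Klaassen and van den Heuvel \cite{Ion}.
Klaassen \cite{Klaa} took up the same question for the first absolute moment.
Semidefinite programming yields numerical solutions to problems of this kind with polynomial moments; see Popescu \cite{Pope} and Van Parys, Goulart and Kuhn \cite{VanP}.
We know of no explicit solution for asymmetric intervals and moments other than the first and the second.

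Here we carry out both generalizations at once.
A simple consequence of our results is that every symmetric unimodal $X$ with mode at $0$ satisfies
\begin{equation}\label{simple}
P(X\leq -u\ \mbox{ or }\ X\geq v)\leq \Big(\frac r{r+1}\Big)^r\max\Big\{\frac1{2u^r},\ \frac{2^r}{(u+v)^r}\Big\}\,E|X|^r
\end{equation}
for all $r>0$ and $0<u\leq v$.
Like (\ref{Gauss}), this bound is attained only if the moment is small enough.
Our main result, Theorem \ref{th:main}, gives the attained bound for all such intervals and all values of $Eg(|X|)$, for every continuous, strictly increasing, unbounded $g$ with $g(0)=0$.
It shows that the five regimes found by Semenikhin do not depend on the choice $g(x)=x^2$, and it allows for a prescribed amount of asymmetry in the distribution.

Theorem 3.2 of \cite{Klaa} lists only four regimes for $g(x)=x$, and it fails in the fifth; Remark \ref{correction} contains a counterexample.
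This comment refers to the arXiv version.
Of the journal version \cite{KlaaJ} we have seen only the abstract, which again announces the asymmetric bound for the first absolute moment.
We therefore claim no priority for the correction itself.

Section \ref{general} contains our basic inequality.
As in \cite{Ion} and \cite{Klaa} we start from Khintchine's representation, and we combine it with the classical method of majorants for moment problems, cf.\ \cite{Karl}.
What makes an explicit solution possible is that the competing majorants change order only once, whatever $g$ is.
Asymmetric intervals are treated in Section \ref{intervals}, and symmetric random vectors and star-shaped sets in Section \ref{sets}.

\section{Gau\ss's inequality for general moments}\label{general}

Throughout, $U$ is uniformly distributed on $(0,1)$.
By Khintchine's theorem \cite{Khin}, $X$ is unimodal with mode at $0$ if and only if it is distributed as $UZ$ with $Z$ independent of $U$.
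A point mass at the mode is allowed.

A continuous, strictly increasing function $g$ from $[0,\infty)$ onto $[0,\infty)$ will be called a \emph{moment function}.
With it we associate
\begin{equation}\label{GK}
G(y)=Eg(Uy),\qquad K(y)=\int_0^y x\,dg(x)=y\,\big(g(y)-G(y)\big),\qquad y\geq0 .
\end{equation}
Both are moment functions again, and $G'(y)=K(y)/y^2$ holds for $y>0$.
With $Y=|Z|$, Khintchine's representation gives
\begin{equation}\label{Khintchine}
Eg(|X|)=EG(Y),\qquad P(|X|\geq t)=E\Big(1-\frac tY\Big)_+,\quad t>0,
\end{equation}
where $t/0=\infty$.
We denote the inverse of $K$ by $k$ and put
\begin{equation}\label{D}
D(s,\tau)=\frac{g(k(s\tau))}{\tau},\qquad s\geq0,\ \tau>0 .
\end{equation}

\begin{theorem}[Basic inequality]\label{th:basic}
Let $g$ be a moment function. For all positive $s$, $\tau$ and $y$ the inequality
\begin{equation}\label{basic}
\frac sy+\frac{G(y)}\tau\geq D(s,\tau)
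\end{equation}
holds, with equality if and only if $y=k(s\tau)$.
Moreover, for $0\leq s<s'$ the function $\tau\mapsto D(s',\tau)-D(s,\tau)$ is continuous and strictly decreasing, and maps $(0,\infty)$ onto itself.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:basic}]
The left hand side of (\ref{basic}) has derivative $(K(y)-s\tau)/(\tau y^2)$ with respect to $y$.
Hence its unique minimizer is $y=k(s\tau)$, and there it equals $(K(y)/y+G(y))/\tau=g(y)/\tau$.

From $dK(x)=x\,dg(x)$ we get $g(y)=\int_0^y x^{-1}dK(x)=\int_0^{K(y)}dz/k(z)$.
The substitution $z=\sigma\tau$ now yields
\begin{equation}\label{Dintegral}
D(s',\tau)-D(s,\tau)=\int_s^{s'}\frac{d\sigma}{k(\sigma\tau)} .
\end{equation}
This integral is finite for every $\tau$, and its integrand decreases continuously and strictly from $\infty$ to $0$ as $\tau$ runs through $(0,\infty)$.
Monotone and dominated convergence complete the proof.
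\end{proof}

For $t>0$ let $x_t$ be the positive root of
\begin{equation}\label{root}
K(x)=t\,g(x).
\end{equation}
It exists and is unique by Theorem \ref{th:basic}, since the substitution $x=k(t\tau)$ turns (\ref{root}) into $D(t,\tau)=1$.

\begin{remark}
With $s=t$ and $\tau=g(x_t)$, inequality (\ref{basic}) gives $(1-t/y)_+\leq G(y)/g(x_t)$, and hence
\[
P(|X|\geq t)\leq \frac{Eg(|X|)}{g(x_t)} .
\]
This is the inequality of Sellke and Sellke \cite{Sell}, in the formulation and notation of \cite{Klaa}.
\end{remark}

\section{Gau\ss's inequality for asymmetric intervals}\label{intervals}

Fix $0<u\leq v<\infty$.
As observed in \cite{Klaa}, the value of $v$ is irrelevant to the sharp bound if all mass may be placed to the left of the mode.
We exclude this by requiring
\begin{equation}\label{balance}
P(-v<X\leq -u)\leq\theta\,P(u\leq|X|<v)
\end{equation}
for a given $\theta\in(0,1)$.
Symmetric distributions satisfy (\ref{balance}) with $\theta=1/2$.
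A density $f$ with $f(-x)\leq\kappa f(x)$ for $u<x<v$ satisfies it with $\theta=\kappa/(1+\kappa)$.

We write
\[
w=\theta u+(1-\theta)v
\]
and define $0<a<b$ by
\begin{equation}\label{ab}
\frac{K(a)}{K(b)}=\frac{\theta u}{w},\qquad K(b)-K(a)=v\,\big(g(b)-g(a)\big).
\end{equation}
This system has exactly one solution.
Indeed, its first equation means that $a=k(\theta u\tau)$ and $b=k(w\tau)$ for some $\tau>0$.
The second one then reads
\begin{equation}\label{abtau}
D(w,\tau)-D(\theta u,\tau)=1-\theta,
\end{equation}
which determines $\tau$ by Theorem \ref{th:basic}.

\begin{theorem}[Gau\ss's inequality for asymmetric intervals]\label{th:main}
Let $g$ be a moment function and let $X$ be unimodal with mode at $0$, satisfy (\ref{balance}), and have $Eg(|X|)=m\in(0,\infty)$.
Then
\begin{equation}\label{main}
P(X\leq -u\ \mbox{ \rm or }\ X\geq v)\leq B_g(m)
\end{equation}
holds, where $B_g(m)$ is defined in terms of $c=G^{-1}(m)$ as follows.
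If $g(x_u)\geq\theta g(x_w)$, then
\begin{equation}\label{boundA}
B_g(m)=\left\{\begin{array}{lll}
\dfrac m{g(x_w)}, & c\leq x_w, & \quad\{0,x_w\},\\[3mm]
1-\dfrac wc, & c\geq x_w, & \quad\{c\}.
\end{array}\right.
\end{equation}
If $g(x_u)<\theta g(x_w)$, then $x_u<a<b$ and
\begin{equation}\label{boundB}
B_g(m)=\left\{\begin{array}{lll}
\dfrac{\theta m}{g(x_u)}, & c\leq x_u, & \quad\{0,x_u\},\\[3mm]
\theta\Big(1-\dfrac uc\Big), & x_u\leq c\leq a, & \quad\{c\},\\[3mm]
\theta+(1-\theta)\dfrac{m-g(a)}{g(b)-g(a)}, & a\leq c\leq b, & \quad\{a,b\},\\[3mm]
1-\dfrac wc, & c\geq b, & \quad\{c\}.
\end{array}\right.
\end{equation}
Equality holds for $X=\varepsilon UY$ with independent factors, where $P(\varepsilon=-1)=\theta=1-P(\varepsilon=1)$, and where $Y$ is concentrated on the set in the last column and has $EG(Y)=m$.
If $g(x_u)\neq\theta g(x_w)$, then equality in (\ref{main}) forces $|X|$ to be distributed as this $UY$.
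\end{theorem}

\begin{remark}
For $\theta=1/2$ the extremal $X$ is symmetric.
So the bound is attained within the class of symmetric unimodal distributions, and if $2g(x_u)\neq g(x_w)$ by exactly one of them.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $y\geq0$ put $h_0(y)=0$, $h_1(y)=\theta-\theta u/y$ and $h_2(y)=1-w/y$.
In view of $u\leq v$ we have
\[
h(y):=\theta\Big(1-\frac uy\Big)_++(1-\theta)\Big(1-\frac vy\Big)_+=\max_{i=0,1,2}h_i(y).
\]
By (\ref{balance}) and (\ref{Khintchine}),
\begin{align}\label{reduction}
P(X\leq -u\ \mbox{ or }\ X\geq v)&=P(|X|\geq v)+P(-v<X\leq-u)\\
&\leq\theta P(|X|\geq u)+(1-\theta)P(|X|\geq v)=Eh(Y)\nonumber
\end{align}
holds with $Y\geq0$ and $EG(Y)=m$.
Conversely, for every such $Y$ the random variable $\varepsilon UY$ meets the assumptions of the theorem and gives equality in (\ref{reduction}).
So we have to maximize $Eh(Y)$ subject to $EG(Y)=m$.

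For $\tau>0$ define
\[
\begin{array}{lll}
y_0(\tau)=0,\quad & y_1(\tau)=k(\theta u\tau),\quad & y_2(\tau)=k(w\tau),\\[1mm]
d_0(\tau)=0, & d_1(\tau)=\theta-D(\theta u,\tau),\quad & d_2(\tau)=1-D(w,\tau).
\end{array}
\]
Then $h_i(y)\leq d_i(\tau)+G(y)/\tau$ holds for all $y\geq0$, with equality if and only if $y=y_i(\tau)$.
This is trivial for $i=0$, and it is Theorem \ref{th:basic} for $i=1,2$.
With
\[
d(\tau)=\max_i d_i(\tau),\qquad M(\tau)=\{y_i(\tau)\,:\,d_i(\tau)=d(\tau)\}
\]
we conclude that
\begin{equation}\label{majorant}
Eh(Y)\leq d(\tau)+\frac m\tau ,
\end{equation}
with equality if and only if $Y$ is concentrated on $M(\tau)$.
If $c$ lies in the convex hull of $M(\tau)$, then there is a $Y$ on $M(\tau)$ with $EG(Y)=G(c)=m$, and the right hand side of (\ref{majorant}) is the required maximum.
It remains to find such a $\tau$ for every $c$.

By Theorem \ref{th:basic} the three functions $d_1$, $d_2$ and $d_2-d_1$ are strictly increasing.
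By (\ref{root}) and (\ref{abtau}) their respective zeros are
\[
\tau_1=\frac{g(x_u)}\theta,\qquad \tau_2=g(x_w),\qquad \tau_3=\frac{g(b)-g(a)}{1-\theta},
\]
and we have
\[
y_1(\tau_1)=x_u,\qquad y_2(\tau_2)=x_w,\qquad y_1(\tau_3)=a,\qquad y_2(\tau_3)=b .
\]
There are two cases.

\begin{itemize}
\item[\bf A] $\tau_2\leq\tau_1$, that is, $g(x_u)\geq\theta g(x_w)$.

Here $d_1(\tau_2)\leq0=d_2(\tau_2)$, whence $d(\tau_2)=0$ and $M(\tau_2)\supset\{0,x_w\}$.
The choice $\tau=\tau_2$ gives the first line of (\ref{boundA}).
For $\tau>\tau_2$ both $d_2$ and $d_2-d_1$ are positive, so $M(\tau)=\{y_2(\tau)\}$, and this point runs through $(x_w,\infty)$.
Choosing $y_2(\tau)=c$ we obtain the maximum $h_2(c)$, which is the second line.

\item[\bf B] $\tau_1<\tau_2$, that is, $g(x_u)<\theta g(x_w)$.

Here $d_2(\tau_2)-d_1(\tau_2)<0$, whence $\tau_1<\tau_2<\tau_3$ and $x_u=y_1(\tau_1)<y_1(\tau_3)=a$.
The signs of $d_1$ and $d_2-d_1$ show that
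\[
M(\tau)=\left\{\begin{array}{ll}
\{0,x_u\}, & \tau=\tau_1,\\
\{y_1(\tau)\}, & \tau_1<\tau<\tau_3,\\
\{a,b\}, & \tau=\tau_3,\\
\{y_2(\tau)\}, & \tau>\tau_3 .
\end{array}\right.
\]
The convex hulls of these sets sweep out $[0,x_u]$, $(x_u,a)$, $[a,b]$ and $(b,\infty)$, respectively.
Since $d(\tau_1)=0$ and $d(\tau_3)=\theta-g(a)/\tau_3$, the corresponding maxima are
\[
\frac m{\tau_1},\qquad h_1(c),\qquad \theta+\frac{m-g(a)}{\tau_3},\qquad h_2(c).
\]
These are the four lines of (\ref{boundB}).
\end{itemize}
Adjacent lines agree at their common value of $c$, because $h_i(c)=d_i(\tau)+m/\tau$ for $c=y_i(\tau)$.

Finally, if $\tau_1\neq\tau_2$, then $d_0$, $d_1$ and $d_2$ never all coincide, and $M(\tau)$ has at most two points.
A distribution of $Y$ on such a set is determined by $EG(Y)$, which proves the last statement.
\end{proof}

\begin{remark}\label{monotone}
The proof shows that
\begin{equation}\label{dual}
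B_g(m)=\min_{\tau>0}\Big\{d(\tau)+\frac m\tau\Big\}=\max\{Eh(Y)\,:\,Y\geq0,\ EG(Y)\leq m\}.
\end{equation}
So $B_g$ is increasing, and (\ref{main}) holds under $Eg(|X|)\leq m$ as well.
The choice $\tau=\tau_1\wedge\tau_2$ yields $B_g(m)\leq m\max\{\theta/g(x_u),\,1/g(x_w)\}$.
For $g(x)=x^r$ and $\theta=1/2$ this is (\ref{simple}).
\end{remark}

\begin{remark}\label{onesided}
For $v=\infty$ the proof applies with $h_2$, $y_2$ and $d_2$ omitted.
The attained bound, which we denote by $B_g(m)$ again, is then given by the first two lines of (\ref{boundB}) with $a=\infty$.
\end{remark}

For powers the equations (\ref{root}) and (\ref{ab}) can be solved.
We state the result for symmetric distributions and scale the moment to $1$.

\begin{theorem}[Absolute moments of arbitrary order]\label{th:power}
Let $r>0$ and let $X$ be symmetric and unimodal with mode at $0$ and $E|X|^r=1$.
For $0<u\leq v<\infty$ put
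\[
\rho=\frac r{r+1},\qquad c=(r+1)^{1/r},\qquad \Delta=(u+v)^\rho-u^\rho .
\]
If $v\leq(2^{1+1/r}-1)u$, then
\begin{equation}\label{powerA}
P(X\leq -u\ \mbox{ \rm or }\ X\geq v)\leq\left\{\begin{array}{ll}
\Big(\dfrac{2\rho}{u+v}\Big)^r, & 2\rho c\leq u+v,\\[3mm]
1-\dfrac{u+v}{2c}, & 2\rho c\geq u+v .
\end{array}\right.
\end{equation}
If $v>(2^{1+1/r}-1)u$, then this probability is at most
\begin{equation}\label{powerB}
\left\{\begin{array}{ll}
\dfrac12\Big(\dfrac\rho u\Big)^r, & \rho c\leq u,\\[3mm]
\dfrac12\Big(1-\dfrac uc\Big), & u\leq\rho c\leq u^{1-\rho}\Delta,\\[3mm]
\dfrac12\Big(1-\dfrac{u^\rho}\Delta+\dfrac{\rho^r}{\Delta^{r+1}}\Big),\quad & u^{1-\rho}\Delta\leq\rho c\leq(u+v)^{1-\rho}\Delta,\\[3mm]
1-\dfrac{u+v}{2c}, & \rho c\geq(u+v)^{1-\rho}\Delta .
\end{array}\right.
\end{equation}
Equality holds for the distributions of Theorem \ref{th:main} with $\theta=1/2$, $E(Y^r)=r+1$ and
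\begin{equation}\label{powerab}
x_u=\frac u\rho,\qquad x_w=\frac{u+v}{2\rho},\qquad a=\frac{u^{1-\rho}\Delta}\rho,\qquad b=\frac{(u+v)^{1-\rho}\Delta}\rho .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:power}]
For $g(x)=x^r$ we have $G(y)=y^r/(r+1)$, $K(y)=\rho y^{r+1}$ and $x_t=t/\rho$.
With $\theta=1/2$ the condition $g(x_u)\geq\theta g(x_w)$ becomes $u+v\leq2^{1+1/r}u$.
Because of $(1-\rho)(r+1)=1$ and $(1-\rho)r=\rho$, the numbers $a$ and $b$ from (\ref{powerab}) satisfy
\[
K(a)=\frac{u\,\Delta^{r+1}}{\rho^r},\quad K(b)=\frac{(u+v)\Delta^{r+1}}{\rho^r},\quad
g(a)=\frac{u^\rho\Delta^r}{\rho^r},\quad g(b)-g(a)=\frac{\Delta^{r+1}}{\rho^r}.
\]
Hence they solve (\ref{ab}).
Substitution into (\ref{boundA}) and (\ref{boundB}) with $m=1$ gives the result.
\end{proof}

\begin{remark}
For $r=2$ we recover the theorem of Semenikhin \cite{Seme}.
He noted that Gau\ss's bound stays valid if the midpoint of the interval is moved away from the mode by up to $29\%$ of the half-length.
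By (\ref{powerA}) the corresponding fraction for the moment of order $r$ is $1-2^{-1/r}$.
\end{remark}

\begin{remark}\label{correction}
For $r=1$ we have $\rho c=1$ and $\Delta=\sqrt{u+v}-\sqrt u$.
Four of our five expressions are then those of Theorem 3.2 of \cite{Klaa}.
However, in the region
\begin{equation}\label{region}
v>3u,\qquad \sqrt u\,\Delta<1<\sqrt{u+v}\,\Delta
\end{equation}
the sharp bound is
\[
\frac12-\frac{\sqrt u}{2\Delta}+\frac1{4\Delta^2},
\]
and it is attained only by a mixture of two nondegenerate uniform distributions.
The values stated in \cite{Klaa} are the probabilities under other symmetric unimodal distributions with $E|X|=1$, so they are too small throughout (\ref{region}).

For instance, let $u=1/4$ and $v=2$, and let $X$ be uniform on $[-1,1]$ or on $[-3,3]$, each with probability $1/2$.
Then $E|X|=1$ and
\[
P(X\leq-\tfrac14)+P(X\geq2)=\tfrac5{12}+\tfrac1{12}=\tfrac12,
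\]
whereas the stated bound is $1/(u+v)=4/9$.
The discrepancy arises at formula (3.39) of \cite{Klaa}.
The function of $a$ displayed there is taken to be nondecreasing, but in this example it equals $1/2$ at $a=1$ and $7/16$ at $a=2$.
\end{remark}

Convex combinations of moment functions are moment functions.
By the usual duality argument, Theorem \ref{th:main} therefore also settles the case in which several moments are bounded at the same time, for example the first and the second.

\begin{theorem}[Several moments]\label{th:several}
Let $g_1,\dots,g_N$ be moment functions and let $m_1,\dots,m_N$ be positive numbers.
The supremum of $P(X\leq -u\ \mbox{ \rm or }\ X\geq v)$ over all unimodal $X$ with mode at $0$ that satisfy (\ref{balance}) and $Eg_j(|X|)\leq m_j$, $j=1,\dots,N$, equals
\begin{equation}\label{several}
\min\Big\{B_{\sum_j\lambda_jg_j}\Big(\sum_j\lambda_jm_j\Big)\,:\ \lambda_j\geq0,\ \sum_j\lambda_j=1\Big\}.
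\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:several}]
By Remark \ref{monotone} every member of the set in (\ref{several}) is an upper bound.
For $\mu\in[0,\infty)^N$ let $V(\mu)$ be the supremum of $Eh(Y)$ over all $Y\geq0$ with $EG_j(Y)\leq\mu_j$ for all $j$.
By (\ref{reduction}) and its case of equality, the supremum in the theorem is $V(m)$ with $m=(m_1,\dots,m_N)$.
The function $V$ is bounded and nondecreasing, and it is concave since distributions of $Y$ can be mixed.
So it has a supergradient $\lambda\in[0,\infty)^N$ at the interior point $m$, and
\[
h(y)\leq V\big(G_1(y),\dots,G_N(y)\big)\leq V(m)+\sum_j\lambda_j\big(G_j(y)-m_j\big),\quad y\geq0 .
\]
If $\lambda\neq0$, this and (\ref{dual}) show that the member of the set in (\ref{several}) with weights proportional to $\lambda$ is at most $V(m)$.
If $\lambda=0$, the same holds for every member.
\end{proof}

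\section{Gau\ss's inequality for star-shaped sets}\label{sets}

Let $\alpha>0$.
According to Olshen and Savage \cite{Olsh}, a random vector $X$ in $\mathbb R^n$ is $\alpha$-unimodal about $0$ if and only if it is distributed as $U^{1/\alpha}Z$ with $Z$ independent of $U$.
The case $\alpha=n$ is star unimodality, which covers all densities that are nonincreasing along the rays from the origin; see \cite{Dhar}.
For second moments, sharp bounds are available for polytopes via semidefinite programming \cite{VanP}, and in closed form for balls centered at the mode; see Bedin \cite{Bedi} and the references there.
Balls that need not be centered at the mean are treated, without unimodality, by Arkhipov and Semenikhin \cite{Arkh}.

Let $\|\cdot\|$ be a norm and let $C\neq\mathbb R^n$ be an open set that contains $0$ and is star-shaped about $0$.
For $\|e\|=1$ put
\[
R(e)=\sup\{t>0\,:\,te\in C\}\in(0,\infty].
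\]
For $t\geq0$ we have $te\in C$ if and only if $t<R(e)$.
Hence $R$ is lower semicontinuous, and we may define $u\in(0,\infty)$ and $v\in[u,\infty]$ by
\begin{equation}\label{uv}
u=\min_{\|e\|=1}R(e)^\alpha,\qquad u+v=\min_{\|e\|=1}\big(R(e)^\alpha+R(-e)^\alpha\big).
\end{equation}
Under central symmetry the sharp bound depends on $C$ through these two numbers only.

\begin{theorem}[Centrally symmetric vectors]\label{th:central}
Let $g$ be a moment function.
Let $X$ be $\alpha$-unimodal about $0$, distributed as $-X$, and such that $Eg(\|X\|^\alpha)=m\in(0,\infty)$.
Then
\begin{equation}\label{central}
P(X\notin C)\leq B_g(m)
\end{equation}
holds with $\theta=1/2$ and with $u$ and $v$ from (\ref{uv}), and equality is attained within this class.
\end{theorem}

\begin{remark}
The choice $g(x)=x^{r/\alpha}$ gives a closed form in terms of $E\|X\|^r$.
Consider, for example, the Euclidean norm and the open ball with center $z$ and radius $t>\|z\|$ in dimension $n\geq2$.
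Here $R(e)R(-e)=t^2-\|z\|^2$ for all $e$, and $R(e)=R(-e)$ for $e\perp z$.
Hence $u=(t-\|z\|)^\alpha$ and $u+v=2(t^2-\|z\|^2)^{\alpha/2}$.
For $z=0$, $r=2$ and $\alpha=n$ inequality (\ref{central}) is the one proved in \cite{Bedi}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:central}]
By symmetry $X$ is distributed as $\varepsilon U^{1/\alpha}Z$, with a fair random sign $\varepsilon$ independent of $(U,Z)$.
The random variable $Y=\|Z\|^\alpha$ has $EG(Y)=m$.
Given $Z=y^{1/\alpha}e$ with $\|e\|=1$, the probability of falling outside $C$ equals
\begin{align}\label{conditional}
&\frac12\Big(1-\frac{R(e)^\alpha}y\Big)_++\frac12\Big(1-\frac{R(-e)^\alpha}y\Big)_+\\
&\qquad=\max\Big\{0,\ \frac12-\frac{R(e)^\alpha\wedge R(-e)^\alpha}{2y},\ 1-\frac{R(e)^\alpha+R(-e)^\alpha}{2y}\Big\}\leq h(y).\nonumber
\end{align}
So (\ref{central}) follows from (\ref{dual}), or from Remark \ref{onesided} if $v=\infty$.

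Let $e_1$ and $e_2$ attain the first and the second minimum in (\ref{uv}).
Put $e(y)=e_1$ for $y\leq v$ and $e(y)=e_2$ for $y>v$.
Then equality holds in (\ref{conditional}) for $e=e(y)$.
Consequently $X=\varepsilon(UY)^{1/\alpha}e(Y)$ attains the bound if $Y$ is the extremal random variable of Theorem \ref{th:main} or Remark \ref{onesided}.
\end{proof}

Under spherical symmetry the direction can no longer be adapted to $C$, and the whole distribution of $R$ enters.
Let the norm be Euclidean, let $\Theta$ be uniform on the unit sphere, and let $F$ and $q$ be the distribution function and the quantile function of $T=R(\Theta)^\alpha\in[u,\infty]$.
We put
\[
S(p)=\int_0^pq(t)\,dt,\qquad I=\{p\in[0,1]\,:\,S(p)<\infty\}.
\]

\begin{theorem}[Spherically symmetric vectors]\label{th:spherical}
Let $r>0$ and let $X$ be spherically symmetric and $\alpha$-unimodal about $0$ with $E\|X\|^r=1$.
Put $\rho=r/(r+\alpha)$ and $c=(1+r/\alpha)^{\alpha/r}$, and let $L$ be the greatest convex minorant of $S^\rho$ on the interval $I$.
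Then
\begin{equation}\label{spherical}
P(X\notin C)\leq\sup_{p\in I}\Big\{p-\frac{L(p)^{1/\rho}}c\Big\}
\end{equation}
holds, and the right hand side is the supremum of the left hand side over this class.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:spherical}]
Write $s=r/\alpha=\rho/(1-\rho)$.
The random vectors in our class are precisely those distributed as $(UY)^{1/\alpha}\Theta$, with $U$, $Y$ and $\Theta$ independent, $Y\geq0$ and $E(Y^s)=s+1=c^s$.
For them $P(X\notin C)=P(UY\geq T)=EH(Y)$ holds, where $H(0)=0$ and
\begin{equation}\label{H}
H(y)=\int_0^1\Big(1-\frac{q(t)}y\Big)_+dt=\max_{p\in I}\Big\{p-\frac{S(p)}y\Big\},\quad y>0 .
\end{equation}
The maximum is attained at $p=F(y)$.
Put $W=F(Y)$ and read $0/0$ as $0$.
The inequalities of Jensen and H\"older yield
\[
0\leq L(EW)\leq E\big(S(W)^\rho\big)\leq\Big(E\frac{S(W)}Y\Big)^\rho\big(E(Y^s)\big)^{1-\rho}=\Big(c\,E\frac{S(W)}Y\Big)^\rho .
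\]
Therefore $EH(Y)=EW-E(S(W)/Y)\leq EW-L(EW)^{1/\rho}/c$, which proves (\ref{spherical}).

As to sharpness, the point $p=0$ contributes the value $0$ and may be ignored.
For $p\in I$ with $p>0$, let $W$ now be any random variable with mean $p$ that takes at most two values, both in $I$.
Put $\ell=E(S(W)^\rho)>0$ and
\[
Y=c\,\ell^{-1/s}S(W)^{1-\rho}.
\]
Then $E(Y^s)=c^s$, and $Y$ vanishes only if $W$ does.
By (\ref{H}),
\[
EH(Y)\geq EW-E\frac{S(W)}Y=p-\frac{\ell^{1+1/s}}c=p-\frac{\ell^{1/\rho}}c .
\]
The greatest convex minorant of a function on an interval is the lower envelope of its chords.
So the infimum of $\ell$ over these $W$ equals $L(p)$, and the proof is complete.
\end{proof}

\begin{remark}
For $n=\alpha=1$ and $C=(-u,v)$ the function $S^\rho$ is concave on each half of $[0,1]$.
Hence $L$ is piecewise linear, and it has a kink at $1/2$ precisely if $v>(2^{1+1/r}-1)u$.
This explains the distinction between (\ref{powerA}) and (\ref{powerB}) geometrically.
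\end{remark}

\end{document}
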